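# Generalization Analysis for Ranking Using Rank Functions: A Contraction Principle for Ordinal Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Rankings are judged by losses that see only the order of the scores, such as the fraction of misranked pairs. These losses are discontinuous, so the contraction inequality behind local Rademacher and eigenvalue bounds does not apply to them. We prove a contraction principle that does. Take any bounded loss that depends on the order of a fixed number of items, any class of scoring functions, and $n$ i.i.d. items. The expected uniform deviation of the empirical risk is then at most a constant times the ordinary Rademacher complexity of the *rank functions* of the class, plus $O(1/n)$. For every class and input distribution, the misranking loss with random labels attains this complexity up to a constant. We also prove a Talagrand-type tail bound whose variance term is the squared Spearman distance, and deduce fast rates under a curvature condition on the risk. Under that condition, a penalized empirical risk minimizer has excess risk $O(n^{-\alpha/(\alpha+1)})$ for kernels with eigenvalues $O(i^{-\alpha})$, $\alpha>1$, provided the optimal order is given by a function in the kernel space whose values have a bounded density. This rate is minimax optimal for the misranking loss. We do not claim that the minimizer can be computed efficiently.

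## Introduction

A ranking algorithm returns a scoring function, and the function is used only to sort. Its quality is therefore measured by *ordinal* losses, which are unchanged by increasing transformations of the scores. Examples include the misranking error and the losses behind the AUC and Kendall's tau. Their empirical versions are U-statistics with discontinuous kernels.

Liu et al. (2017) sought rates faster than $1/\sqrt n$ for kernel ranking. They split the sample into $\lfloor n/2\rfloor$ independent pairs, localize the resulting Rademacher complexity, and use contraction to reach the eigenvalues of the integral operator. The last step needs a Lipschitz loss. They list the 0-1 loss among the Lipschitz losses, but an arbitrarily small change in the scores can change it by one, so their argument does not cover it. This raises two questions. Which complexity measure governs ordinal losses? Can it be localized and related to the spectrum?

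We answer both with the *rank function* $r_f$, which assigns to an item the fraction of the population that $f$ places below it. Let $L$ and $\hat L_n$ be the risk and the empirical risk, and let $R_n(\mathcal F)$ be the Rademacher complexity of $\{r_f:f\in\mathcal F\}$. For every class $\mathcal F$ and every input distribution, we prove

$$\tfrac15R_n(\mathcal F)\ \le\ \sup\ \mathbb E\sup_{f\in\mathcal F}\big\{L(f)-\hat L_n(f)\big\}\ \le\ C_m\Big(R_n(\mathcal F)+\frac1n\Big).$$

The outer supremum is over all label distributions and all $[0,1]$-valued ordinal losses of $m\ge2$ items. No margin, density or VC assumption is made. Because the remainder is only $1/n$, the bound remains useful on the small subclasses that determine fast rates.

The contributions are:

1. A Talagrand-type inequality for ordinal losses of fixed degree, with no Rademacher chaos terms (Theorem 1).
2. The two-sided characterization above (Theorem 2).
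3. Fast rates for empirical risk minimization over arbitrary classes, under a curvature condition (Theorem 3).
4. Eigenvalue bounds for ordinal losses, with a penalty for crowded scores (Theorem 4), and a matching minimax lower bound for the excess misranking risk under algebraic decay (Theorem 5).

### Related Work

**Generalization Bounds for Ranking.** Bounds for the misranking loss have used combinatorial dimensions (Freund et al. 2003; Agarwal et al. 2005), margins (Rudin and Schapire 2009), and the stability of Lipschitz surrogates (Agarwal and Niyogi 2009). The closest work is that of Clémençon, Lugosi, and Vayatis (2008). They discovered that the small variance of the Hoeffding projection gives fast rates under mild noise conditions. Their bound contains three further terms for the degenerate part of the U-process, which they evaluate for VC classes. Clémençon, Limnios, and Vayatis (2021) study linear rank statistics under VC-type assumptions. Clémençon and Robbiano (2011) analyze plug-in rules for smooth regression functions. Fast rates for convex or Lipschitz pairwise losses appear in Rejchel (2012), Lei and Shi (2023), and Zhou et al. (2023).

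**Localization and Comparison Inequalities.** We use localization as in Bartlett, Bousquet, and Mendelson (2005) and Koltchinskii (2006), in the offset form of Liang, Rakhlin, and Sridharan (2015). That inversions are controlled by displacements of ranks goes back to Durbin and Stuart (1951) and Diaconis and Graham (1977). Continuous relaxations of sorting are used in optimization (Blondel et al. 2020). Our main new tool is a relaxation in which each item has its own margin, and whose Lipschitz constant does not depend on the number of items.

Section 2 fixes notation, and Section 3 proves the contraction principle. Section 4 derives fast rates and lower bounds, and Section 5 concludes.

## Notations and Preliminaries

An item is $z=(x,y,\tau)$. Here $(x,y)$ has an arbitrary distribution on $\mathcal X\times\mathbb R$, and $\tau$ is an independent uniform variable on $[0,1]$ that breaks ties. Let $P$ be the law of $z$, let $z_1,z_2,\dots$ be i.i.d. from $P$, and let $S=(z_1,\dots,z_n)$. For $f:\mathcal X\to\mathbb R$, put $s_f(z,z')=1$ if $(f(x),\tau)$ exceeds $(f(x'),\tau')$ lexicographically, and $s_f(z,z')=-1$ otherwise.

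**Definition 1.** An *ordinal loss of degree $m$* has the form

$$\ell_f(z_1,\dots,z_m)=H\big(z_1,\dots,z_m;(s_f(z_a,z_b))_{a<b}\big),$$

where $H$ is any measurable $[0,1]$-valued function of $m$ items and $\binom m2$ signs.

The *misranking loss* $\mathbf 1\{(y-y')s_f(z,z')<0\}$ has degree two. One minus the NDCG or the average precision of a list of $m$ items has degree $m$.

Let $L(f)=\mathbb E\ell_f$. Let $\hat L_n(f)$ be the average of $\ell_f$ over all ordered $m$-tuples of distinct items of $S$, and write $G(f)=L(f)-\hat L_n(f)$. Throughout, $n\ge m\ge2$ and $\delta\in(0,1)$. The positive constants $c,C$ depend only on $m$ and may change from line to line. As usual, suprema are assumed measurable.

Let $\varepsilon_i$ be independent random signs and $\gamma_i$ independent standard Gaussians.

**Definition 2.** The *rank function* of $f$ is $r_f(z)=P\{z':s_f(z,z')=1\}$. The *rank Rademacher complexity* of $\mathcal F$ is

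$$R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\varepsilon_ir_f(z_i).$$

Each $r_f(z)$ is uniform on $[0,1]$. The $L^2(P)$ distance $\|r_f-r_h\|$ is the Spearman distance between two orders. Since $\mathbb E[(r_h(z)-r_h(z'))s_f(z,z')]=4\mathbb Er_hr_f-1$ and $\mathbb Er_f^2=\mathbb Er_h^2$, we obtain the population form of an identity of Durbin and Stuart (1951):

$$\mathbb E\Big[|r_h(z)-r_h(z')|\,\frac{1-s_f(z,z')s_h(z,z')}2\Big]=\|r_f-r_h\|^2.\tag{1}$$

For a nonempty bounded set $V\subset\mathbb R^N$, define

$$\mathsf b(V)=\mathbb E\sup_{v\in V}\langle\varepsilon,v\rangle,\qquad \mathsf g(V)=\mathbb E\sup_{v\in V}\langle\gamma,v\rangle,\qquad \mathcal W(V)=\mathbb E\exp\sup_{v\in V}\big(\langle\gamma,v\rangle-\tfrac12\|v\|_2^2\big).$$

The last quantity is the Wills functional. We use three known results.

- **(F1)** There are sets $T_1,T_2$ with $V\subset T_1+T_2$, $\sup_{t\in T_1}\|t\|_1\le C\mathsf b(V)$ and $\mathsf g(T_2)\le C\mathsf b(V)$ (Bednorz and Latała 2014, Theorem 1.1).
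- **(F2)** We have $1\le\mathcal W(V)\le e^{\mathsf g(V)}$ (McMullen 1991; Vitale 1996). If $\varphi$ is 1-Lipschitz for the Euclidean norms, then $\mathcal W(\varphi(V))\le\mathcal W(V)$ (Mourtada 2023, Theorem 4.1).
- **(F3)** Let $U$ be the set of value vectors of a class of $[0,1]$-valued functions on an i.i.d. sample. Then $\mathsf b(U)$ is self-bounding, so $\ln\mathbb Ee^{\beta\mathsf b(U)}\le(e^\beta-1)\mathbb E\,\mathsf b(U)$ for $\beta\ge0$ (Boucheron, Lugosi, and Massart 2013, Section 3.3 and Theorem 6.12).

## A Basic Generalization Bound

A small change in the scores reverses many comparisons only where the scores are crowded. We soften comparisons at those places. We then show that crowding on one sample is controlled by crowding on another.

**Definition 3.** A vector is *separated* if any two of its coordinates differ by at least 1. The *crowding* $\operatorname{cr}(t)$ of $t\in\mathbb R^N$ is its $\ell_1$ distance to the set of separated vectors.

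Crowding is 1-Lipschitz in $\ell_1$, and it does not increase on passing to a subvector $t_J$. If $t_1\le\dots\le t_N$, then

$$\operatorname{cr}(t)\le\sum_iq_i,\qquad q_i=\max_{j\le i}\{i-j-(t_i-t_j)\},\tag{2}$$

because $(t_i+q_i)_i$ is separated. The $q_i$ are the waiting times in a queue with unit service time.

For $t\in\mathbb R^N$, $\theta>0$ and $x\in\mathbb R$, define

$$k_\theta(x)=\sum_{j=1}^Ne^{-|x-t_j|/\theta},\qquad w(x)=\sup_{\theta>0}\min\{\theta,\ k_\theta(x)-16\theta\}\ \ge 0.$$

The *margin* of coordinate $i$ is $w_i=w_i(t)=w(t_i)$. The *soft comparison* $\sigma_{ij}(t)$ is $(t_i-t_j)/w_i$ clipped to $[-1,1]$.

**Lemma 1.** *For all $t,t'\in\mathbb R^N$ the following hold, with absolute constants.*

*(a) $1/17\le w_i\le N/17$. For $\theta\ge w_i$, at most $47\theta$ indices $j$ satisfy $|t_j-t_i|\le\theta$.*

*(b) The vectors $(w_i(t)-w_i(t'))_i$ and $\big(\sum_j|\sigma_{ij}(t)-\sigma_{ij}(t')|\big)_i$ have Euclidean norm at most $C\|t-t'\|_2$.*

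*(c) For every index set $J$, $\ \sum_{i\in J}w_i\le\frac14\sum_{i=1}^Nw_i+17(\operatorname{cr}(t_J)+|J|)$.*

*(d) $\operatorname{cr}(47t)\le47\sum_iw_i$.*

*(e) Let $(s_{ij})$ be the signs of a strict total order such that $s_{ij}=1$ implies $t'_i\ge t'_j$. Then*

$$\sum_{i\ne j}|\sigma_{ij}(t)-s_{ij}|\le C\big(\operatorname{cr}(t')+\|t-t'\|_1+N\big).$$

*Proof.* (a) The bounds on $w_i$ follow from $1\le k_\theta(t_i)\le N$. If $\theta>w_i$, the definition of $w$ forces $k_\theta(t_i)-16\theta\le w_i<\theta$. The number of indices in question is then at most $e\,k_\theta(t_i)\le17e\theta\le47\theta$. For the remaining case let $\theta\downarrow w_i$.

(b) Move along the segment from $t$ to $t'$ with velocity $v=t'-t$, and write a dot for the time derivative. At a given time, sort the coordinates. Let $M_i$ be the largest average of $|v_j|$ over a run of consecutive coordinates containing $i$. The discrete Hardy–Littlewood maximal inequality gives $\|M\|_2\le C\|v\|_2$.

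The weights $j\mapsto e^{-|t_i-t_j|/\theta}$ are a mixture of indicators of such runs. So the time derivative of $k_\theta(t_i)$ has absolute value at most

$$\frac1\theta\sum_je^{-|t_i-t_j|/\theta}(|v_i|+|v_j|)\le\frac{2k_\theta(t_i)}\theta M_i.$$

The function $\min\{\theta,k_\theta(t_i)-16\theta\}$ is locally constant where $k_\theta(t_i)>17\theta$. Its derivative is therefore bounded by $34M_i$ almost everywhere, for every $\theta$. Integrating over time intervals and taking the supremum over $\theta$ shows that $w_i$ is Lipschitz in time, with $|\dot w_i|\le34M_i$ almost everywhere.

Next, $\dot\sigma_{ij}=0$ when $|t_i-t_j|>w_i$. Hence, by (a), almost everywhere

$$\sum_j|\dot\sigma_{ij}|\le\sum_{j:|t_j-t_i|\le w_i}\frac{|v_i|+|v_j|+|\dot w_i|}{w_i}\le47\cdot36\,M_i.$$

Integrate both bounds and apply Minkowski's inequality.

(c) We first show that

$$\int_{\mathbb R}w(x)\,dx\le\frac14\sum_iw_i.\tag{3}$$

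For $\beta>0$, the set $\{w>\beta\}$ is the union over $\theta>\beta$ of the bounded open sets $\{k_\theta>16\theta+\beta\}$. Let $I=(a,b)$ be a component of one of these sets, and let $N(I)$ count the $t_j$ in $I$. As distributions,

$$k_\theta''=\theta^{-2}k_\theta-2\theta^{-1}\sum_j\delta_{t_j},$$

where $\delta_{t_j}$ is a point mass. Also $k_\theta'(a+)\ge0\ge k_\theta'(b-)$. Integrating over $I$ gives

$$N(I)\ge\frac1{2\theta}\int_Ik_\theta\ge8|I|.$$

Any compact subset of $\{w>\beta\}$ is covered by finitely many such intervals. A minimal subcover contains each point at most twice. Thus $\{w>\beta\}$ has Lebesgue measure at most $\frac14\#\{i:w_i>\beta\}$. Integrating over $\beta$ proves (3).

Since $|k_\theta'|\le k_\theta/\theta$, the function $w$ is 17-Lipschitz in $x$. Let $(\bar t_i)_{i\in J}$ be a separated vector nearest to $t_J$. Then

$$w_i\le17|t_i-\bar t_i|+17+\int_{\bar t_i-1/2}^{\bar t_i+1/2}w.$$

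These intervals have disjoint interiors. Summing over $J$ and using (3) proves (c).

(d) Sort $t$. For $j\le i$, part (a) gives $i-j\le47\max\{t_i-t_j,w_i\}$. So the $i$-th waiting time of $47t$ is at most $47w_i$. Apply (2).

(e) Sorting two vectors in the same order does not increase their $\ell_1$ distance. So there is a separated $\bar t$, ordered according to $s$, with $\|\bar t-t'\|_1=\operatorname{cr}(t')$. Put $v=t-\bar t$. Then

$$\operatorname{cr}(t)\le\|v\|_1\le\operatorname{cr}(t')+\|t-t'\|_1.$$

If $\sigma_{ij}(t)\ne s_{ij}$, then either $|t_i-t_j|<w_i$, or $t$ and $\bar t$ order $i,j$ oppositely. By (a), and by (c) with all indices, the first case covers at most $47\sum_iw_i\le C(\|v\|_1+N)$ pairs. In the second case $|\bar t_i-\bar t_j|\le2\max\{|v_i|,|v_j|\}$. By separation, this holds for at most $8\|v\|_1$ ordered pairs. □

**Lemma 2.** *If $t_1,\dots,t_n$ are i.i.d. with density at most $1/(2n)$, then $\mathbb E\exp(c\operatorname{cr}(t)/n)\le C$.*

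*Proof.* Condition on $t_1$. If its waiting time in (2) exceeds $\beta>0$, then for some integer $k>\beta$ at least $k$ other points lie in $[t_1-k,t_1]$. That count is binomial with mean at most $k/2$. By Chernoff's bound it reaches $k$ with probability at most $(\sqrt e/2)^k$. Hence the waiting time of each point has an exponential tail with absolute constants. Apply Jensen's inequality to the average waiting time. □

**Lemma 3.** *Let $\Phi:V\to\mathbb R^p$ be $C'$-Lipschitz and let $c'>0$. There is $c''>0$, depending only on $c'$ and $C'$, such that for all $\kappa>0$,*

$$\mathbb E\exp\Big(c''\kappa\sup_{v\in V}\sum_i\big(\varepsilon_i\Phi_i(v)-c'\kappa\Phi_i(v)^2\big)\Big)\le\mathcal W(\kappa V).$$

*Proof.* Take $\varepsilon_i=\operatorname{sgn}\gamma_i$, so that $\varepsilon_i=\sqrt{\pi/2}\,\mathbb E[\gamma_i\mid\varepsilon]$. Put $\varphi(\kappa v)=\sqrt{\pi/2}\,c''\kappa\Phi(v)$. For small $c''$, the map $\varphi$ is 1-Lipschitz and $\frac12\|\varphi\|_2^2\le c''c'\kappa^2\|\Phi\|_2^2$. Jensen's inequality bounds the left side by $\mathcal W(\varphi(\kappa V))$. Apply (F2). □

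Call a real function $u_f$ of an item a *proxy* for $f$ if $s_f(z,z')=1$ implies $u_f(z)\ge u_f(z')$. Both $f$ and the positive multiples of $r_f$ are proxies. Write $u_f(S)$ for the vector of values on $S$, and put

$$D_b(f,S)=n^{-2}\operatorname{cr}\big(bn\,u_f(S)\big),\qquad\hat\Gamma(f)=D_2(f,S),\qquad\Gamma(f)=\mathbb ED_{94}(f,S).$$

All our upper bounds follow from the next statement.

**Proposition 1.** *Fix an ordinal loss of degree $m$, a class $\mathcal F$ with proxies $u_f$, a scoring function $h$, and $\kappa\in(0,1]$. Let $A\ge0$ be a function of $z_1,\dots,z_{2n}$. Suppose that for every such sample there are decompositions $(u_f(z_i))_{i\le2n}=v_f+e_f$ with*

$$\sup_f\kappa\|e_f\|_1\le A,\qquad\ln\mathcal W(\{\kappa v_f:f\in\mathcal F\})\le A.$$

*Let $\Pi$ be either $\Gamma$ or $\hat\Gamma$, and let $\Delta=(\ln\mathbb Ee^A+\ln(2/\delta))/(\kappa n)$. With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

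$$G(f)-G(h)\le\kappa\|r_f-r_h\|^2+C_0\Pi(f)+C\Delta,\tag{4}$$

$$G(f)\le\kappa L(f)+C_0\Pi(f)+C\Delta,\tag{5}$$

*where $C_0$ depends only on $m$.*

*Proof.* Call a random variable $Z$ *controlled* if $\mathbb Ee^{c\kappa nZ}\le C\,\mathbb Ee^A$. Since $\mathbb Ee^A\ge1$, Jensen's inequality allows us to decrease $c$. By the inequalities of Hölder and Jensen, control is preserved by sums of boundedly many terms, by positive constant multiples, and by conditional expectations. It also passes to smaller variables.

The variables $1/n$ and $A/(\kappa n)$ are controlled. By Markov's inequality, a controlled variable is at most $C\Delta$ with probability at least $1-\delta/2$.

*Step 1: crowding transfers between samples.* Let $S'=(z_{n+1},\dots,z_{2n})$ and $K_0=47\cdot136$. We claim that, for $b\in\{2,94\}$,

$$\sup_f\{D_{47b}(f,S')-K_0D_b(f,S)\}\ \text{ is controlled.}\tag{6}$$

For each $i\le n$, let $J$ contain $i$ if $\varepsilon_i=1$ and $n+i$ otherwise. Replacing $(S,S')$ by the subsamples indexed by $(J,J^c)$ preserves the law of the supremum.

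Put $t=bn\,v_f$, $w_i=w_i(t)$ and $\Sigma=\sum_{i\le2n}w_i$. Lemma 1(c) gives

$$\sum_{i\le n}\varepsilon_i(w_{n+i}-w_i)=\Sigma-2\sum_{i\in J}w_i\ge\frac\Sigma2-34(\operatorname{cr}(t_J)+n).$$

Lemma 1(d) gives $\operatorname{cr}(47t_{J^c})\le47\Sigma$. Together these yield

$$\operatorname{cr}(47t_{J^c})-K_0\operatorname{cr}(t_J)\le K_0n+188\sum_{i\le n}\Big(\varepsilon_i(w_{n+i}-w_i)-\frac{w_i+w_{n+i}}4\Big).$$

Let $\Phi_i=(w_{n+i}-w_i)/n$. By Lemma 1(a), $|\Phi_i|\le1$, so $(w_i+w_{n+i})/n\ge\kappa\Phi_i^2$. By Lemma 1(b), $\Phi$ is a $C$-Lipschitz function of $v_f$. Restoring $e_f$ changes the two crowding terms by at most $CnA/\kappa$. The supremum is therefore at most

$$\frac Cn+\frac{CA}{\kappa n}+\frac{188}n\sup_f\sum_i\Big(\varepsilon_i\Phi_i-\frac\kappa4\Phi_i^2\Big).$$

Lemma 3, applied given $z_1,\dots,z_{2n}$, proves (6).

Put $b_*=47\cdot94$. Averaging (6) over one sample or the other shows that

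$$\sup_f\{\Gamma(f)-K_0\hat\Gamma(f)\}\quad\text{and}\quad\sup_f\{D_{b_*}(f,S)-K_0\Gamma(f)\}\quad\text{are controlled.}\tag{7}$$

*Step 2: reduction to a linear Rademacher sum.* For (5), put $g_f=d_f=\ell_f$. For (4), put $g_f=\ell_f-\ell_h$ and

$$d_f=\binom m2^{-1}\sum_{a<b}|r_h(z_a)-r_h(z_b)|\,\frac{1-s_f(z_a,z_b)s_h(z_a,z_b)}2,$$

so that $\mathbb Ed_f=\|r_f-r_h\|^2$ by (1). Write $U_n$ for the average over ordered $m$-tuples of distinct items. By the first half of (7), it suffices to control

$$\sup_f\{\mathbb Eg_f-U_ng_f-\kappa\,\mathbb Ed_f-C_1\Gamma(f)\}\tag{8}$$

for some $C_1$ depending only on $m$.

Choose $m$ disjoint blocks of $p=\lfloor n/m\rfloor$ indices, with empirical measures $Q_1,\dots,Q_m$. Let $\pi_k=Q_1\otimes\dots\otimes Q_k\otimes P^{m-k}$. Since $U_n$ is the average of $\pi_m$ over permutations of $S$, we may replace $U_n$ by $\pi_m$.

Let $a_k=\kappa(1-(k-\frac12)/m)\in[0,1]$. Telescoping gives

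$$(\pi_0-\pi_m)g_f-\kappa\pi_0d_f=\sum_{k=1}^m\Big[(\pi_{k-1}-\pi_k)(g_f-a_kd_f)-\frac\kappa{2m}(\pi_{k-1}+\pi_k)d_f\Big].$$

Give each summand the penalty $C_1\Gamma(f)/m$ and treat its supremum separately.

In the $k$-th summand, Jensen's inequality lets us replace $P$ by $Q_j$ in each coordinate $j>k$, and by an independent copy $Q_k'$ of $Q_k$ in coordinate $k$. Swap corresponding items of $Q_k$ and $Q_k'$ at random, which leaves $Q_k+Q_k'$ unchanged. Splitting the supremum then gives two variables, each distributed as

$$Z=\sup_f\Big\{\frac1p\sum_{i\in\text{block }k}\Big(\varepsilon_i\operatorname{Av}_i(g_f-a_kd_f)-\frac\kappa{2m}\operatorname{Av}_id_f\Big)-\frac{C_1}{2m}\Gamma(f)\Big\}.$$

Here $\operatorname{Av}_i$ puts $z_i$ in coordinate $k$ and averages every other coordinate over its block. It remains to control $Z$. After permuting the coordinates, we may assume that the block carrying the signs is the first.

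*Step 3: softening the comparisons.* Extend $g_f$ and $d_f$ multilinearly in the signs $s_f(z_a,z_b)$, from $\{-1,1\}$ to $[-1,1]$. The extensions are 1-Lipschitz in each of these arguments, and that of $d_f$ takes values in $[0,1]$.

Let $t$ consist of the first $n$ coordinates of $b_*n\,v_f$. Substitute $\sigma_{ij}(t)$ for each $s_f(z_i,z_j)$, and call the results $\tilde g$ and $\tilde d$. Apply Lemma 1(e) with $t'=b_*n\,u_f(S)$. It shows that the substitution changes the expression inside $Z$ by at most

$$C_2\Big(D_{b_*}(f,S)+\frac A{\kappa n}+\frac1n\Big),$$

where $C_2$ depends only on $m$. Choose $C_1=2mC_2K_0$. By the second half of (7), the supremum of this error minus the penalty is controlled.

We are left with

$$\sup_f\frac1p\sum_i\Big(\varepsilon_i\Phi_i-\frac\kappa{2m}\Psi_i\Big),\qquad\Phi_i=\operatorname{Av}_i(\tilde g-a_k\tilde d),\quad\Psi_i=\operatorname{Av}_i\tilde d.\tag{9}$$

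Given the sample, $\Phi$ depends on $f$ only through $t$. For two vectors $t,t''$, let $B_i=\sum_j|\sigma_{ij}(t)-\sigma_{ij}(t'')|$. Separating the pairs that involve the first coordinate from the others gives

$$|\Phi_i(t)-\Phi_i(t'')|\le\frac Cn\Big(B_i+\frac1n\sum_jB_j\Big).$$

By Lemma 1(b), $\Phi$ is a $C$-Lipschitz function of $v_f$.

Let $\xi$ be the largest, over the blocks, of the Kolmogorov distance between the empirical law of $r_h$ and the uniform law. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) gives $\Pr(\xi>\beta)\le2me^{-2p\beta^2}$, so $\xi^2$ is controlled. We claim that

$$\Phi_i^2\le C(\Psi_i+\xi^2).\tag{10}$$

For (5) this is immediate, because $\Phi_i=(1-a_k)\Psi_i$ and $\Psi_i\in[0,1]$.

For (4), let $\chi_{ab}\in[0,1]$ be the softened value of $(1-s_fs_h)(z_a,z_b)/2$. Then $|\tilde g|\le2\sum_{a<b}\chi_{ab}$. Since $b>1$, the operator $\operatorname{Av}_i$ averages over block $b$. For any $\beta>0$, at most a fraction $2\beta+2\xi$ of that block has $|r_h(z_a)-r_h(z_b)|\le\beta$. On the remaining tuples, $\chi_{ab}\le|r_h(z_a)-r_h(z_b)|\chi_{ab}/\beta$. Hence

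$$\operatorname{Av}_i|\tilde g|\le C(\beta+\xi+\Psi_i/\beta).$$

Minimizing over $\beta$ and using $\Psi_i\le1$ proves (10).

By (10), the variable in (9) is at most $\xi^2+p^{-1}\sup_f\sum_i(\varepsilon_i\Phi_i-c\kappa\Phi_i^2)$. This is controlled by Lemma 3. □

We can now state the main results.

**Theorem 1.** *Take any distribution, any ordinal loss of degree $m$, any class $\mathcal F$ and any scoring function $h$. Let $\rho=\sup_{f\in\mathcal F}\|r_f-r_h\|$. With probability at least $1-\delta$,*

$$\sup_{f\in\mathcal F}|G(f)-G(h)|\le C\Big(R_n(\mathcal F)+\rho\sqrt{\frac{\ln(2/\delta)}n}+\frac{\ln(2/\delta)}n\Big).$$

*Proof.* Use the proxies $u_f=r_f/47$. Then $94n\,u_f(z)$ is uniform on $[0,2n]$, so Lemma 2 gives $\Gamma(f)\le C/n$ for every $f$.

Let $U=\{(r_f(z_i))_{i\le2n}:f\in\mathcal F\}$. By (F1) and (F2), Proposition 1 applies with $A=C\kappa\,\mathsf b(U)$. Since $\kappa\le1$ and $\mathbb E\,\mathsf b(U)\le2nR_n(\mathcal F)$, fact (F3) gives $\ln\mathbb Ee^A\le C\kappa nR_n(\mathcal F)$. Thus (4) becomes

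$$G(f)-G(h)\le\kappa\rho^2+C\Big(R_n(\mathcal F)+\frac{\ln(2/\delta)}{\kappa n}\Big).$$

Take $\kappa=\min\{1,\rho^{-1}\sqrt{\ln(2/\delta)/n}\}$, with $\kappa=1$ if $\rho=0$. For the opposite sign, apply the same argument to the loss $1-\ell$ and take a union bound. □

**Theorem 2.** *For any distribution, any ordinal loss of degree $m$ and any class $\mathcal F$,*

$$\mathbb E\sup_{f\in\mathcal F}G(f)\le C\big(R_n(\mathcal F)+1/n\big).$$

*Conversely, take any input distribution, and let the labels be uniform on $\{-1,1\}$ and independent of the inputs. Then the misranking loss satisfies $\mathbb E\sup_{f\in\mathcal F}G(f)\ge R_n(\mathcal F)/5$.*

*Proof.* Choose $h\in\mathcal F$. Integrating the tail bound of Theorem 1, and using $\mathbb EG(h)=0$, gives the upper bound with an extra term $C\rho/\sqrt n$.

To absorb that term, fix $f\in\mathcal F$. Put $\nu=\|r_f-r_h\|$ and $T=\sum_i\varepsilon_i(r_f-r_h)(z_i)$. Then $\mathbb ET^2=n\nu^2$ and $\mathbb ET^4\le n\nu^2+3n^2\nu^4$. If $n\nu^2\ge1$, Hölder's inequality gives

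$$2nR_n(\mathcal F)\ge\mathbb E|T|\ge\frac{(\mathbb ET^2)^{3/2}}{(\mathbb ET^4)^{1/2}}\ge\frac{\nu\sqrt n}2.$$

So $\rho/\sqrt n\le\max\{4R_n(\mathcal F),1/n\}$.

For the converse, write the loss as $\frac14|y-y'|-\frac14(y-y')s_f(z,z')$. Up to a centered term that does not depend on $f$, the gap $G(f)$ equals

$$X_f=\frac1{2n(n-1)}\sum_{i\ne j}y_is_f(z_i,z_j).$$

Let $X_f^{(1)}=\frac1n\sum_iy_i(r_f(z_i)-\frac12)$. Resample each item independently with probability $1/2$, and let $X_f'$ be the resulting value of $X_f$. Term by term,

$$\mathbb E[X_f'\mid S]=\tfrac14X_f+\tfrac14X_f^{(1)}.$$

The process $X$ is symmetric, so

$$R_n(\mathcal F)=\mathbb E\sup_fX_f^{(1)}\le4\,\mathbb E\sup_fX_f'+\mathbb E\sup_f(-X_f)=5\,\mathbb E\sup_fG(f).\qquad\square$$

**Remark 1.** The misranking loss is also a loss of degree $m$ that ignores $m-2$ items, so Theorem 2 gives the display in the introduction. In particular, fix the input distribution. Empirical risks converge uniformly over $\mathcal F$ in mean, for all labels and all ordinal losses, if and only if $R_n(\mathcal F)\to0$.

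## Tight Generalization Bounds

We say that the risk has *curvature $\kappa\in(0,1]$ at $f^*$ on $\mathcal F$* if

$$L(f)-L(f^*)\ge\kappa\|r_f-r_{f^*}\|^2\qquad\text{for all }f\in\mathcal F.\tag{11}$$

For the misranking loss, identity (1) shows that (11) holds for every $f$ whenever, almost surely,

$$\mathbb E[\operatorname{sgn}(y-y')\mid x,x']\,s_{f^*}(z,z')\ge\kappa|r_{f^*}(z)-r_{f^*}(z')|.$$

For example, let the labels be binary, and suppose that $\eta(x)=\Pr(y=1\mid x)$ has a density bounded by $1/\kappa$. This is the condition in Corollary 8 of Clémençon, Lugosi, and Vayatis (2008). The conditional expectation is then $\eta(x)-\eta(x')$, and the distribution function of $\eta(x)$ is $1/\kappa$-Lipschitz. So (11) holds at any $f^*$ that induces the same order as $\eta$. No smoothness of $\eta$ is needed.

**Theorem 3.** *Suppose that an ordinal loss of degree $m$ satisfies (11) with $f^*\in\mathcal F$. Let $\mathcal F_\rho=\{f\in\mathcal F:\|r_f-r_{f^*}\|\le\rho\}$. Let $\rho_*>0$ satisfy $R_n(\mathcal F_\rho)\le\kappa\rho\rho_*$ for all $\rho\ge\rho_*$. With probability at least $1-\delta$, every minimizer $\hat f$ of $\hat L_n$ over $\mathcal F$ satisfies*

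$$L(\hat f)-L(f^*)\le C\Big(\kappa\rho_*^2+\frac{\ln(2/\delta)}{\kappa n}\Big).$$

*Proof.* For $j\ge0$, put $\rho_j=2^jC_3\big(\rho_*+\kappa^{-1}\sqrt{\ln(2/\delta)/n}\big)$. Apply Theorem 1 to each $\mathcal F_{\rho_j}$, with $h=f^*$ and failure probability $2^{-j-1}\delta$. Note that $\ln(2^{j+2}/\delta)\le2^{j+1}\ln(2/\delta)$. If $C_3$ is large enough, then with probability at least $1-\delta$,

$$\sup_{f\in\mathcal F_{\rho_j}}\{G(f)-G(f^*)\}\le\kappa\rho_j^2/8\qquad\text{for all }j.$$

Let $j$ be the least index with $\hat f\in\mathcal F_{\rho_j}$. Then $L(\hat f)-L(f^*)\le\kappa\rho_j^2/8$. If $j\ge1$, condition (11) makes the same quantity exceed $\kappa\rho_j^2/4$. Hence $j=0$. □

We turn to kernels. Let $K$ be a positive semidefinite kernel with a separable reproducing kernel Hilbert space and $\mathbb EK(x,x)<\infty$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of its integral operator under the input distribution. Let $\mathcal H_B=\{f:\|f\|_K\le B\}$, and define

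$$\epsilon_n(\kappa)=\inf_{\lambda>0}\Big\{\frac1{\kappa n}\sum_i\ln\Big(1+\frac{\lambda_i}\lambda\Big)+\kappa B^2\lambda\Big\}.$$

From here on the proxy is $f$ itself, so $\hat\Gamma(f)=n^{-2}\operatorname{cr}(2nf(x_1),\dots,2nf(x_n))$. This penalty depends only on the training scores.

**Theorem 4.** *Take any ordinal loss of degree $m$ and any $\kappa\in(0,1]$.*

*(a) With probability at least $1-\delta$, all $f\in\mathcal H_B$ satisfy*

$$(1-\kappa)L(f)\le\hat L_n(f)+C_0\hat\Gamma(f)+C\Big(\epsilon_n(\kappa)+\frac{\ln(2/\delta)}{\kappa n}\Big).$$

*(b) Suppose that (11) holds on $\mathcal H_B$ for some $f^*$, which need not belong to $\mathcal H_B$. Let $\hat f$ minimize $\hat L_n+C_0\hat\Gamma$ over $\mathcal H_B$ to within $1/n$. Fix any $h\in\mathcal H_B$ such that $h(x)$ has a density bounded by 1. With probability at least $1-\delta$,*

$$L(\hat f)-L(f^*)\le3\big(L(h)-L(f^*)\big)+C\Big(\epsilon_n(\kappa)+\frac{\ln(2/\delta)}{\kappa n}\Big).$$

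*Proof.* Let $\mathbf K$ be the kernel matrix of $N=2n$ inputs. The value vectors of $\mathcal H_B$ form the set $U=\{B\mathbf K^{1/2}v:\|v\|_2\le1\}$. Apply Proposition 1 with $e_f=0$ and $A=\ln\mathcal W(\kappa U)$.

Put $\mathbf Q=\kappa^2B^2\mathbf K$ and $\mu=N\kappa^2B^2\lambda$. In the exponent defining $\mathcal W(\kappa U)$, add the nonnegative term $\frac\mu2(1-\|v\|_2^2)$ and then maximize over all $v\in\mathbb R^N$. This gives

$$\mathcal W(\kappa U)\le e^{\mu/2}\,\mathbb E_\gamma\exp\big(\tfrac12\gamma^\top\mathbf Q(\mathbf Q+\mu I)^{-1}\gamma\big)=e^{\mu/2}\det\Big(I+\frac{\mathbf K}{N\lambda}\Big)^{1/2}.$$

Expand the determinant in principal minors. By the eigenfunction expansion of $K$ and the Cauchy–Binet formula, a $k\times k$ principal minor of $\mathbf K$ has expectation $k!\sum_{i_1<\dots<i_k}\lambda_{i_1}\cdots\lambda_{i_k}$. Since $\binom Nkk!\le N^k$, the expected determinant is at most $\prod_i(1+\lambda_i/\lambda)$. Bounds of this kind are familiar from Gaussian process regression (Seeger, Kakade, and Foster 2008).

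Jensen's inequality now gives $\ln\mathbb Ee^A\le\kappa n\,\epsilon_n(\kappa)$, and (a) follows from (5).

For (b), apply (4) with $\kappa/4$ in place of $\kappa$, and note that $\epsilon_n(\kappa/4)\le4\epsilon_n(\kappa)$. By the definition of $\hat f$, with probability at least $1-\delta/2$,

$$L(\hat f)-L(h)\le\frac\kappa4\|r_{\hat f}-r_h\|^2+C_0\hat\Gamma(h)+C\Big(\epsilon_n(\kappa)+\frac{\ln(2/\delta)}{\kappa n}\Big).$$

Lemma 2 gives $\hat\Gamma(h)\le C\ln(2/\delta)/n$ with probability at least $1-\delta/2$. By (11), the first term on the right is at most $\frac12(L(\hat f)-L(f^*))+\frac12(L(h)-L(f^*))$. Rearranging proves (b). □

Suppose that $\lambda_i\le c_1i^{-\alpha}$ with $\alpha>1$. Comparison with an integral gives $\sum_i\ln(1+\lambda_i/\lambda)\le C_{\alpha,c_1}\lambda^{-1/\alpha}$. Taking $\lambda=(n\kappa^2B^2)^{-\alpha/(\alpha+1)}$ yields

$$\epsilon_n(\kappa)\le C_{\alpha,c_1}\,\kappa B^2\,(n\kappa^2B^2)^{-\frac\alpha{\alpha+1}}.\tag{12}$$

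If instead $\lambda_i\le c_1/i!$, the choice $\lambda=1/n$ gives $\epsilon_n(\kappa)=O(\ln^2n/n)$ for fixed $\kappa$ and $B$. The estimator does not use $\kappa$, the eigenvalues or the input distribution.

**Remark 2.** If the values of a function have density at most $b$, multiplying the function by $b$ gives density at most 1 and preserves its order. So $B$ acts as the product of a norm and a density bound.

The penalty in (a) cannot simply be dropped. For a strictly positive definite kernel and distinct inputs, $\mathcal H_B$ realizes every order of the sample. With random binary labels it then contains a function with misranking risks $\hat L_n=0$ and $L=1/4$.

The next result shows that (12) is the optimal excess risk in $n$, $B$ and $\kappa$, once $n$ is large.

**Theorem 5.** *For each $\alpha>1$ there are a bounded kernel and an input distribution with $\lambda_i\le(4/i)^\alpha$ for which the following holds. Let $B\ge2$, $\kappa\le1/3$ and $n\ge n_0(\alpha,B,\kappa)$, and use the misranking loss. For every algorithm there are a binary label distribution and an $f^*\in\mathcal H_B$ such that $f^*(x)$ has density at most 1, condition (11) holds for all $f$, and*

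$$\mathbb EL(\hat f)-L(f^*)\ge c_\alpha\,\kappa B^2\,(n\kappa^2B^2)^{-\frac\alpha{\alpha+1}}.$$

*Proof.* Let $x=(u,v)$ be uniform on $[0,1]^2$. Cut $[0,1]$ into $M$ equal cells. Let $\psi_{M,k}$ equal $1$ and $-1$ on the two halves of cell $k$, and $0$ elsewhere. For $0<a\le1/4$ and $\omega\in\{-1,1\}^M$, put

$$f_\omega(x)=u+a\sum_{k=1}^M\omega_k\psi_{M,k}(v).\tag{13}$$

The law of $f_\omega(x)$ does not depend on $\omega$, and its density lies between $1/2$ and $1$ on $[-a,1+a]$. So flipping $\omega_k$ changes $r_{f_\omega}$ by between $a$ and $2a$ when $v$ is in cell $k$, and leaves it unchanged elsewhere.

We use Assouad's argument. Suppose that every single flip changes the law of the data by at most $1/2$ in total variation, and let $q\in\{1,2\}$. At each point of cell $k$, the $q$-th powers of the distances from any estimate to the two possible ranks sum to at least $2(a/2)^q$. Integrating against the common part of the two laws, summing over cells and averaging over $\omega$ gives

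$$\max_\omega\mathbb E_\omega\int|r_{\hat f}-r_{f_\omega}|^q\,dP\ge\tfrac12(a/2)^q.\tag{14}$$

Now take the bounded kernel

$$K(x,x')=uu'+\sum_{j\ge0}2^{-j(\alpha-1)}\sum_k\psi_{2^j,k}(v)\psi_{2^j,k}(v').$$

Its nonzero eigenvalues are $1/3$, and $2^{-j\alpha}$ with multiplicity $2^j$. So $\lambda_i\le(4/i)^\alpha$.

Let $M$ be the least power of two with $M^{\alpha+1}\ge11n\kappa^2B^2$, and let $a=BM^{-\alpha/2}/2$. For large $n$ we have $a\le1/4$. Also $\|f_\omega\|_K^2=1+a^2M^\alpha\le B^2$.

Draw binary labels with $\eta_\omega=\frac12+\kappa(f_\omega-\frac12)\in[\frac14,\frac34]$. The density of $\eta_\omega(x)$ is at most $1/\kappa$, so (11) holds at $f^*=f_\omega$. The Kullback–Leibler divergence between the sample laws before and after one flip is at most

$$\frac nM\cdot\frac{(2\kappa a)^2}{3/16}\le\frac12.$$

By Pinsker's inequality, the total variation distance is at most $1/2$. Then (11) and (14) with $q=2$ give an expected excess risk of at least $\kappa a^2/8$ for some $\omega$. Substituting the value of $a$ completes the proof. □

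### Comparison with Related Work

Liu et al. (2017) start from the complexity of independent pairs, which also appears in Proposition 2 of Clémençon, Lugosi, and Vayatis (2008):

$$R_n^{\rm pair}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac2p\sum_{i=1}^p\varepsilon_i\ell_f(z_i,z_{p+i})\Big|,\qquad p=\lfloor n/2\rfloor.$$

This quantity can exceed the true uniform deviation by a power of $n$.

**Proposition 2.** *For every $n\ge2$ there are a class and a distribution such that $R_n(\mathcal F)\le n^{-1/2}/4$, while $R_n^{\rm pair}(\mathcal F)\ge cn^{-1/3}$ for the misranking loss.*

*Proof.* Use the class (13), with $M=\lceil(4n)^{2/3}\rceil$, $a=M^{-1/2}/4$ and labels $y=f_\omega(x)$. On cell $k$ we have $r_{f_\omega}=\phi_0+\omega_k\phi_1$, for fixed functions $\phi_0,\phi_1$ with $|\phi_1|\le a$. Hence $R_n(\mathcal F)\le a\sqrt{M/n}=n^{-1/2}/4$.

Consider a learner that sees the inputs and only the $p$ comparisons of $z_i$ with $z_{p+i}$, and returns a consistent member of $\mathcal F$. By symmetrization, its expected risk is at most $R_n^{\rm pair}(\mathcal F)$.

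Flipping $\omega_k$ changes a comparison only if one of its two items is in cell $k$ and $|u-u'|\le2a$. So the flip changes the law of these data by at most $p\,(2/M)\,4a\le1/2$ in total variation. Also

$$L(f)=\Pr(s_f\ne s_{f_\omega})\ge\int|r_f-r_{f_\omega}|\,dP.$$

By (14) with $q=1$, the learner's expected risk is at least $a/4\ge cn^{-1/3}$ for some $\omega$. □

Theorem 5 of Clémençon, Lugosi, and Vayatis (2008) does use all pairs. It also covers intransitive comparison rules, which we do not treat. To apply it, one must bound a modulus of continuity of the Hoeffding projection, together with three further suprema that include a Rademacher chaos. For scoring classes satisfying (11), Theorem 3 replaces all four by one local Rademacher complexity that does not involve the labels. It also applies to losses of any fixed degree.

With $\kappa=1/k$, Theorem 4(a) and (12) give a bound of the shape stated by Liu et al. (2017) for Lipschitz losses. It has a factor $k/(k-1)$ on the empirical risk and a remainder of order $n^{-\alpha/(\alpha+1)}$. Our bound holds for the 0-1 loss itself, at the price of the crowding term. Unlike a plug-in bound, Theorem 4(b) requires only the optimal *order* to be represented in the kernel space. The regression function may be discontinuous.

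## Conclusion

We showed that the Rademacher complexity of the rank functions determines the worst-case uniform deviation of bounded ordinal losses of fixed degree, up to constants and an additive $O(1/n)$. This holds for every scoring class and input distribution. Under curvature, localization gives fast rates. For kernels with algebraically decaying eigenvalues and a bounded-density optimal score in the kernel space, the rate is minimax optimal for the misranking loss.

Our constants depend on the degree $m$, so the results do not address lists whose length grows with $n$. The estimators minimize a discontinuous objective, and we leave open whether an efficient algorithm attains Theorem 4(b) under the same assumptions.
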